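# Closing the Byzantine Leeway in Every $\ell_p$ Norm at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient aggregation rule that screens workers in one norm can be attacked in another. El Mhamdi, Guerraoui and Rouault (2018) exposed this weakness and proposed Bulyan, which confines the attacker to $O(\sigma/\sqrt d)$ per coordinate when $f$ of $n\ge 4f+3$ workers are Byzantine. Later rules are optimal in one norm chosen in advance. We show that no choice is needed. We introduce *Rampart*, a rule for any $n>2f$ whose error is within a factor $40$ of optimal in every $\ell_p$ norm simultaneously, $1\le p\le\infty$, with no knowledge of the honest gradients' covariance. In contrast, Bulyan, the trimmed mean and every weighted average, including spectral filters, can lose a power of $d$. The proof rests on a geometric fact: pairwise intersecting $\ell_p$ balls with different exponents share a point after a constant dilation. Rampart uses exhaustive search, and a polynomial-time version keeps the dimension-free guarantee for all $p\in[1,2]\cup\{\infty\}$ at once. For the larger family of symmetric norms, we show that the best simultaneous factor is $(\log d)^{1/2+o(1)}$.

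## 1. Introduction

Distributed stochastic gradient descent (SGD) relies on a master that combines the gradients of $n$ workers. If $f$ of them are Byzantine, the master cannot simply average. It must discount suspicious gradients, and it usually decides what is suspicious by measuring distances in some norm.

In a large dimension $d$, that norm tells the adversary where to hide. El Mhamdi et al. (2018) showed that Euclidean screening lets through a large error on a single coordinate. Their remedy, Bulyan, keeps each coordinate of the output within $O(\sigma/\sqrt d)$ of an honest gradient in expectation, where $\sigma^2$ is the total variance (their Proposition 2). Their last step divides by $\sqrt d$, so we read the result as assuming a standard deviation $O(\sigma/\sqrt d)$ on each coordinate. Otherwise, two honest workers may already be much further apart than that.

Each norm taken alone is now well understood. The trimmed mean handles single coordinates (Yin et al., 2018; Allouah et al., 2023a). Spectral rules have a dimension-free Euclidean error (Diakonikolas et al., 2017; Allouah et al., 2023b; 2025). Steinhardt et al. (2018) are within a factor $2$ of optimal in any prescribed norm. But the master outputs one vector, and the adversary is free to do damage in whichever norm was neglected. **Can one vector be accurate in all $\ell_p$ norms?**

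If the master knew the honest dispersion in each norm, it could draw one confidence ball per norm. All the balls would contain the honest mean, and any common point would do. The difficulty is that the dispersions are unknown. Different norms then accuse different workers, and their accusations may cover the whole population.

We prove that the answer is nevertheless yes. For every $p$ at once, the error of our rule, *Rampart*, is at most $40$ times the largest change in the honest mean caused by *deleting* $f$ honest gradients (Proposition 4). In the stochastic model of Bulyan, with $n\ge3f$ and a known noise level, a variant has per-coordinate error at most $8\sqrt{f/n}\,\sigma/\sqrt d$ while also controlling every $\ell_p$ norm (Corollary 1).

| Rule | Factor lost in its worst $\ell_p$ norm |
|---|---|
| Any weighted average (Krum, Brute, geometric median, spectral filters, resilient subsets) | $\Omega(d^{1/8})$ at $n=3f$ |
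| Bulyan, coordinate-wise median, trimmed mean | $\Omega(\sqrt{\min(d,f)})$ at $n=5f$, $f$ a power of $5$ |
| Rampart | at most $40$, for all $n>2f$ |

Section 2 sets up the model. Section 3 attacks the two existing families of rules. Section 4 presents Rampart and proves the main result. Section 5 examines polynomial running time and larger families of norms. Section 6 discusses related work and open questions.

## 2. Model

### 2.1. Distributed SGD

The master minimizes a cost $Q$ on $\mathbb R^d$. At each step it receives $V_1,\dots,V_n\in\mathbb R^d$ and aggregates them into a vector $F$. We assume $n>2f\ge2$ and set
$$\rho=\sqrt{f/(n-2f)}.$$
A *quorum* is a set of $n-f$ workers. For a set $T$ of workers, $\mu_T$ and $\Sigma_T$ are the empirical mean and covariance of its vectors. We use the same notation for probability weights on the workers.

Absolute values, minima and inequalities between vectors are coordinate-wise. The map $\operatorname{clip}_t$ projects each coordinate onto $[-t,t]$. The exponent $q$ is conjugate to $p$.

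### 2.2. Adversary

The adversary controls a fixed set of $f$ workers and sees all the other gradients before choosing its own. Any quorum may be the honest one. Our deterministic guarantees therefore hold for every input and every quorum, and they cover heterogeneous workers. Only Corollaries 1 and 2 assume randomness.

### 2.3. Gradient aggregation rules and their leeway

For a norm $N$ with dual $N^*$, define
$$\sigma_N(\Sigma)=\max_{N^*(u)\le1}\sqrt{u^\top\Sigma u}=\max_{\|g\|_2\le1}N(\Sigma^{1/2}g),$$
$$R_N(H)=\max\{N(\mu_T-\mu_H):T\subseteq H,\ |T|\ge n-2f\}.$$
We write $\sigma_N(H)$ for $\sigma_N(\Sigma_H)$, and $\sigma_p,R_p$ for the $\ell_p$ norm. Thus $\sigma_\infty$ is the largest standard deviation of a coordinate, and $\sigma_2^2$ is the top eigenvalue of the covariance. The quantity $R_N$ is the *resilience* of Steinhardt et al. (2018). By convexity, its maximum is attained with $|T|=n-2f$.

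If probability weights satisfy $\nu\le(1+\rho^2)w$, the density $\nu/w$ has variance at most $\rho^2$ under $w$. Cauchy–Schwarz then gives
$$N(\mu_\nu-\mu_w)\le\rho\,\sigma_N(\Sigma_w).\tag{1}$$
Since $1+\rho^2=(n-f)/(n-2f)$, it follows that $R_N(H)\le\rho\,\sigma_N(H)$.

**Definition 1** (Leeway factor). *The factor of a rule in the norm $N$ is the least $K$ such that, for all inputs and all quorums $H$,*
$$N(F-\mu_H)\le K\rho\,\sigma_N(H).$$

Every rule has factor at least $1$ in every norm, by the example of Allouah et al. (2023a). Let $n-f$ inputs be $0$ and $f$ inputs be $v\ne0$. A finite factor forces $F=0$. A quorum $H$ containing all copies of $v$ then has $N(F-\mu_H)=\rho\,\sigma_N(H)>0$.

## 3. Effective attacks on existing rules

### 3.1. Intuition

A weighted average must put weight on some group of workers, yet each group can be an outlier in some norm. Coordinate-wise rules have the opposite weakness. They may distrust a different group on every coordinate, and the resulting biases add up.

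### 3.2. Attack on weighted averages

**Proposition 1.** *Let $k=\lceil n/f\rceil$ and suppose $b=\lfloor(d/2)^{1/(2(k-1)^2)}\rfloor\ge2$. A rule whose output is always an affine combination of its inputs has factor at least $b/(k\rho)$ in some $\ell_p$ norm. For $n=3f$, it loses $\Omega(d^{1/8})$ in one of $\ell_1,\ell_2,\ell_\infty$.*

*Proof.* Split the workers into groups $G_0,\dots,G_{k-1}$ of size at most $f$. Group $G_i$ sends a vector $v_i$ with $b^{2i(k-1)}$ nonzero entries, all equal to $b^{-i^2}$. We take the supports disjoint, which needs at most $2b^{2(k-1)^2}\le d$ coordinates.

Write $F=\sum_i\lambda_iv_i$ with $\sum_i\lambda_i=1$, and pick $j$ with $\lambda_j\ge1/k$. For $1/p=j/(k-1)$ we have $\|v_i\|_p=b^{j^2-(i-j)^2}$. A quorum $H$ disjoint from $G_j$ therefore has $\sigma_p(H)\le b^{j^2-1}$, while $\|F-\mu_H\|_p\ge b^{j^2}/k$. ∎

### 3.3. Attack on coordinate-wise rules

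Call a rule *unanimous* if, whenever $n-f$ inputs agree on a coordinate, the output agrees with them there. Bulyan, the coordinate-wise median and the trimmed mean are unanimous.

**Proposition 2.** *Let $f=5^a$ with $a\ge1$, $n=5f$ and $k=\min\{d,(f-1)/4\}$. A unanimous rule has factor at least $\frac{\sqrt3}2k^{1/\max(p,2)}$ in $\ell_p$.*

*Proof.* Index the workers by $(\omega,s)\in\mathbb F_5^a\times\mathbb F_5$. Choose $k$ distinct linear hyperplanes of $\mathbb F_5^a$, with indicators $\xi_1,\dots,\xi_k$. For uniform $\omega$, these are pairwise independent with mean $1/5$. Worker $(\omega,s)$ sends $(\xi_1(\omega),\dots,\xi_k(\omega),0,\dots,0)$.

Each $H_j=\{\xi_j=0\}$ is a quorum, so $F=0$. The quorum $H_0=\{s\ne0\}$ has covariance $\frac4{25}I$ on the first $k$ coordinates. Hence $\sigma_p(H_0)=\frac25k^{\max(0,1/p-1/2)}$, whereas $\|\mu_{H_0}\|_p=k^{1/p}/5$ and $\rho=1/\sqrt3$. ∎

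A rule that bounds each coordinate's error by a multiple of that coordinate's *own* deviation is unanimous. So it cannot be accurate in $\ell_2$, and this is why our per-coordinate bounds use $\sigma_\infty$.

## 4. Rampart

For $\theta\in[0,1]$, let $N_\theta$ be the $\ell_{1/\theta}$ norm. Let $m=\lceil20\ln(2d)\rceil$ and $\Theta=\{0,1/m,\dots,1\}$.

A *selector* returns, for each $\theta\in\Theta$, an $N_\theta$-ball with center $c_\theta$ and radius $r_\theta$, such that any two of the balls intersect. The default selector finds a quorum $H_\theta$ minimizing $R_{1/\theta}$, and returns
$$c_\theta=\mu_{H_\theta},\qquad r_\theta=R_{1/\theta}(H_\theta).$$
Two such balls both contain $\mu_{H_\theta\cap H_{\theta'}}$, because two quorums share at least $n-2f$ workers.

Rampart proceeds as follows.

1. Run the selector. If some $r_\theta$ is zero, output $c_\theta$, which lies in every ball.
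2. Let $\psi$ be the greatest convex function on $[0,1]$ with $\psi(\theta)\le\log_2r_\theta$ on $\Theta$. Call $\theta\in\Theta$ a *contact point* if equality holds. Both $0$ and $1$ are contact points, and $\psi$ is affine between consecutive ones.
3. Set $\theta_0=0$. Let $\theta_i$ be the largest contact point beyond $\theta_{i-1}$ such that the chord of $\psi$ over $[\theta_{i-1},\theta_i]$ is at most $\psi+1$ on that interval. Stop at $\theta_L=1$. Let $\chi_i$ be this chord, extended affinely to $[0,1]$.
4. With $t_i=2^{\chi_i(0)}$ and $\Delta_i=c_{\theta_i}-c_{\theta_{i-1}}$, output
$$F=c_0+\sum_{i=1}^L\operatorname{clip}_{2t_i}(\Delta_i).$$

In words, Rampart starts from the $\ell_\infty$ estimate and walks toward the $\ell_1$ estimate. Each correction is clipped at a level read off the radii.

**Proposition 3** (Cost). *Steps 2–4 take $O(d\log 2d)$ operations. The default selector takes $O\big(\binom nf\binom{n-f}f\,nd\log2d\big)$.*

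*Proof.* Steps 2 and 3 take $O(m^3)=O(d)$ operations, and step 4 takes $O(md)$. For each $\theta$, the selector enumerates the pairs $T\subset H$ of sizes $n-2f$ and $n-f$. ∎

**Leeway reduction in all norms.** We now state the main result.

**Proposition 4.** *(a) For every selector and every $\theta\in\Theta$, we have $N_\theta(F-c_\theta)\le36\,r_\theta$.*

*(b) With the default selector, for all $n>2f$, all inputs, all quorums $H$ and all $p\in[1,\infty]$,*
$$\|F-\mu_H\|_p\ \le\ 40\,R_p(H)\ \le\ 40\sqrt{\frac f{n-2f}}\ \sigma_p(H).$$

The proof uses two lemmas. The first says that clipping splits a correction into a part that is small for large $p$ and a part that is small for small $p$. Write $\Delta_i'=\operatorname{clip}_{2t_i}(\Delta_i)$ and $\Delta_i''=\Delta_i-\Delta_i'$.

**Lemma 1.** *We have $N_\theta(\Delta_i')\le4\cdot2^{\chi_i(\theta)}$ for $\theta\le\theta_{i-1}$, and $N_\theta(\Delta_i'')\le2\cdot2^{\chi_i(\theta)}$ for $\theta\ge\theta_i$.*

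*Proof.* Rescale so that $t_i=1$. Then $2^{\chi_i(\theta)}=M^\theta$ for some $M>0$. Any vector $v$ with $N_\gamma(v)\le M^\gamma$ satisfies
$$N_\theta(\min(|v|,1))\le M^\theta\ \ (\theta\le\gamma),\qquad N_\theta((|v|-1)_+)\le M^\theta\ \ (\theta\ge\gamma).\tag{2}$$
For $\theta,\gamma>0$, this follows by summing $\min(a,1)^{1/\theta}\le a^{1/\gamma}$, respectively $(a-1)_+^{1/\theta}\le a^{1/\gamma}$, over the entries $a$ of $|v|$. The first bound is trivial when $\theta=0$. The second vector is zero when $\gamma=0$.

The balls at $\theta_{i-1}$ and $\theta_i$ intersect, and both indices are contact points. So $\Delta_i=x+y$ with $N_{\theta_{i-1}}(x)\le M^{\theta_{i-1}}$ and $N_{\theta_i}(y)\le M^{\theta_i}$. Moreover,
$$|\Delta_i'|\le2\min(|x|,1)+2\min(|y|,1),\qquad|\Delta_i''|\le(|x|-1)_++(|y|-1)_+.$$
Apply (2) to $x$ and $y$. ∎

The second lemma says that step 3 makes these bounds summable, however large $L$ is.

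**Lemma 2.** *If $\theta\in[\theta_{l-1},\theta_l]$, each of $\sum_{i<l}2^{\chi_i(\theta)}$ and $\sum_{i>l}2^{\chi_i(\theta)}$ is at most $4\cdot2^{\psi(\theta)}$.*

*Proof.* By convexity, the slopes of the $\chi_i$ are nondecreasing in $i$, and $\chi_i\le\psi$ outside $(\theta_{i-1},\theta_i)$.

Let $0\le i\le L-2$, and let $\chi$ be the chord of $\psi$ over $J=[\theta_i,\theta_{i+2}]$. Since $\theta_{i+1}$ was chosen maximal, $\chi>\psi+1$ somewhere in $J$. Suppose an affine function $\varphi$ is at most $\psi$ on $J$ and equals $\psi$ at one endpoint. Then $\chi-\varphi$ is affine, vanishes at that endpoint and exceeds $1$ somewhere in $J$. So $\psi-\varphi>1$ at the other endpoint.

For $i\ge1$, take $\varphi=\chi_i$. This gives $\chi_{i+2}(\theta_{i+2})-\chi_i(\theta_{i+2})>1$, and the order of the slopes yields
$$\chi_i\le\chi_{i+2}-1\quad\text{on }[\theta_{i+2},1].$$
For $i+3\le L$, take $\varphi=\chi_{i+3}$. In the same way,
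$$\chi_{i+3}\le\chi_{i+1}-1\quad\text{on }[0,\theta_i].$$
The first inequality applies at $\theta$ when $i+2<l$, and the second when $i\ge l$. Split each sum by the parity of the index. In each part, the terms are at most $2^{\psi(\theta)}$ and at least halve as the index moves away from $l$. Each part thus sums to at most $2\cdot2^{\psi(\theta)}$. ∎

*Proof of Proposition 4.* (a) We may assume that all radii are positive. Fix $\theta\in\Theta$ and $l$ with $\alpha:=\theta_{l-1}\le\theta\le\theta_l=:\beta$. Put
$$w=c_\alpha+\Delta_l'=c_\beta-\Delta_l''.$$
Since $c_\alpha=c_0+\sum_{i<l}\Delta_i$, we have
$$F-w=-\sum_{i<l}\Delta_i''+\sum_{i>l}\Delta_i'.$$
Lemmas 1 and 2 give $N_\theta(F-w)\le(8+16)\,2^{\psi(\theta)}\le24r_\theta$.

It remains to bound $v=w-c_\theta$. By Lemma 1, $N_\alpha(w-c_\alpha)\le4r_\alpha$ and $N_\beta(w-c_\beta)\le2r_\beta$. The ball at $\theta$ meets the balls at $\alpha$ and at $\beta$. So $v$ has two decompositions:
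$$v=a+y=b+y',\quad N_\alpha(a)\le5r_\alpha,\quad N_\beta(b)\le3r_\beta,\quad N_\theta(y),N_\theta(y')\le r_\theta.\tag{3}$$
They imply $|v|\le\min(|a|,|b|)+|y|+|y'|$. Write $\theta=(1-\lambda)\alpha+\lambda\beta$. Hölder's inequality and step 3 give
$$N_\theta(\min(|a|,|b|))\le5\,r_\alpha^{1-\lambda}r_\beta^\lambda=5\cdot2^{\chi_l(\theta)}\le10r_\theta.$$
Hence $N_\theta(v)\le12r_\theta$, which proves (a).

(b) Let $\theta\in\Theta$. By minimality, $r_\theta\le R_{1/\theta}(H)$. Passing through $\mu_{H\cap H_\theta}$ gives $N_\theta(c_\theta-\mu_H)\le2R_{1/\theta}(H)$. So $N_\theta(F-\mu_H)\le38R_{1/\theta}(H)$.

For general $p$, take $\theta\in\Theta$ with $0\le\theta-1/p\le1/m$. Then $\|\cdot\|_p\le N_\theta\le d^{1/m}\|\cdot\|_p$, and $38d^{1/m}\le38e^{1/20}<40$. The last inequality of (b) follows from (1). ∎

**Matrix gradients.** Proposition 4 also holds for all Schatten norms at once, with the same constants, if the selector uses these norms and step 4 clips singular values. For orthogonal $U,U'$, the map $X\mapsto\operatorname{diag}(U^\top XU')$ is a contraction from Schatten-$p$ to $\ell_p$ (Bhatia, 1997). Apply it to $\Delta_i=x+y$ in the singular bases of $\Delta_i$, and to (3) in those of $v$. This reduces Lemma 1 and the bound on $v$ to the vector case. The rest of the proof is unchanged.

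**Stochastic gradients.** Now let the honest gradients be i.i.d. with mean $g=\nabla Q(x)$ and covariance $\Sigma$. Let $e_p$ be the expected $\ell_p$ error of their plain average, which is the error of a master that knows who is honest.

Set $n'=\min(n,3f)$, $b=\lfloor n/n'\rfloor$ and $\kappa=f/(n'-2f)$. Note that $\kappa=1$ when $n\ge3f$. Average the gradients within $n'$ fixed disjoint groups of $b$ workers. Let $F$ be Rampart's output on the group means. Let $z$ be their coordinate-wise mean after dropping the $f$ smallest and $f$ largest values. Given a bound $s\ge\sigma_\infty(\Sigma)$, output
$$\tilde F=z+\operatorname{clip}_\tau(F-z),\qquad\tau=\kappa s/\sqrt b.$$
If no bound is known, take $s=\infty$, so that $\tilde F=F$. By Proposition 3, the cost is $O(nd+27^ffd\log2d)$.

**Corollary 1.** *For every adversary, every coordinate $j$ and every $p\in[1,\infty]$,*
$$\mathbb E|\tilde F[j]-g[j]|\le8\kappa s\sqrt{f/n},$$
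$$\mathbb E\|\tilde F-g\|_p\le\varepsilon_p:=\kappa\big(103\sqrt{f/n}\ \sigma_p(\Sigma)+507\,e_p\big).$$

With $s=\sigma/\sqrt d$ and $n\ge3f$, the first bound implies that of Bulyan, since an honest coordinate is within $s$ of $g[j]$ in expectation. Unlike Bulyan's bound, it vanishes with $f/n$.

*Proof.* Fix a set $H$ of $h=n'-f$ wholly honest groups. The deviations $Z_i$ of their means from $g$ are i.i.d. with covariance $\Sigma/b$, and $b\ge n/(6f)$. Their average $\bar Z=\mu_H-g$ involves $hb\ge(n-f)/3$ honest workers, so Jensen's inequality gives $\mathbb E\|\bar Z\|_p\le3e_p$. Define
$$A=\frac1h\sum_{i\in H}|Z_i|,\qquad M_p=\max_{\epsilon\in\{\pm1\}^H}\Big\|\frac1h\sum_{i\in H}\epsilon_iZ_i\Big\|_p=\max_{\|u\|_q\le1}\frac1h\sum_{i\in H}|\langle u,Z_i\rangle|.$$
From now on the $\epsilon_i$ are independent uniform signs. Symmetrization, the contraction principle and desymmetrization (Ledoux & Talagrand, 1991) give
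$$\mathbb EM_p\le\frac{\sigma_p(\Sigma)}{\sqrt b}+2\,\mathbb E\Big\|\frac1h\sum_i\epsilon_iZ_i\Big\|_p\le\frac{\sigma_p(\Sigma)}{\sqrt b}+12e_p.\tag{4}$$

For $T\subset H$ of size $n'-2f$, the vector $\mu_T-\mu_H$ is a combination of the $Z_i$ with coefficients at most $\kappa/h$ in absolute value. Hence $R_p(H)\le\kappa M_p$ and $|\mu_T-\mu_H|\le\kappa A$.

On each coordinate, the $(f+i)$-th smallest group mean lies between the $i$-th and the $(f+i)$-th smallest in $H$. So $z[j]$ lies between the extreme values of $\mu_T[j]$, and $|z-\mu_H|\le\kappa A$. It follows that $|\tilde F-g|\le\tau+\kappa A+|\bar Z|$. Since $\kappa\,\mathbb EA\le\tau$, each coordinate has expectation at most $3\tau$. This is the first bound.

Projection onto an interval is 1-Lipschitz, so
$$|\tilde F-\mu_H|\le|F-\mu_H|+(\kappa A-\tau)_+\le|F-\mu_H|+\kappa|A-\mathbb EA|.$$
By symmetrization, $\mathbb E\|A-\mathbb EA\|_p\le2\,\mathbb E\|\frac1h\sum_i\epsilon_i|Z_i|\|_p$. Given the $Z_i$, each coordinate of $\sum_i\epsilon_i|Z_i|$ has the same law as that coordinate of $\sum_i\epsilon_iZ_i$. For finite $p$, their $\ell_p$ norms therefore have equal conditional $p$-th moments. This gives $\mathbb E\|A-\mathbb EA\|_p\le2\,\mathbb EM_p$, and the case $p=\infty$ follows by a limit.

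Proposition 4 now yields $\mathbb E\|\tilde F-g\|_p\le42\kappa\,\mathbb EM_p+3e_p$. Conclude with (4). ∎

Bulyan's two corollaries, resilience and convergence, also have counterparts.

**Corollary 2.** *(a) If $g\ne0$ and $\varepsilon_2\le\|g\|_2\sin\alpha$ with $\alpha<\pi/2$, then $\tilde F$ is $(\alpha,f)$-Byzantine-resilient in the sense of Blanchard et al. (2017). Specifically, $\langle\mathbb E\tilde F,g\rangle\ge(1-\sin\alpha)\|g\|_2^2$, and $\mathbb E\|\tilde F\|_2^r\le82^rn^{r/2}\,\mathbb E\|V\|_2^r$ for $r=2,3,4$ and an honest gradient $V$.*

*(b) Suppose that $Q\ge Q^*$, that $Q(x+v)\le Q(x)+\langle\nabla Q(x),v\rangle+\frac\Lambda2\|v\|_q^2$, and that $\varepsilon_p\le\varepsilon$ at every $x$. Let $x_{t+1}=x_t-\eta u_t$, where $u_t$ maximizes $\langle u,\tilde F_t\rangle$ over $\|u\|_q\le1$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla Q(x_t)\|_p\le\frac{Q(x_0)-Q^*}{\eta T}+\frac{\Lambda\eta}2+2\varepsilon.$$

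*Proof.* (a) The first inequality follows from $\|\mathbb E\tilde F-g\|_2\le\varepsilon_2$. Let $S^2$ be the sum of the squared Euclidean norms of the honest gradients. Then $\|z\|_2\le S$, and Proposition 4 gives $\|F\|_2\le81S$. So $\|\tilde F\|_2\le82S$, and Jensen's inequality bounds the moments.

(b) We have $\langle\nabla Q(x_t),u_t\rangle\ge\|\nabla Q(x_t)\|_p-2\|\tilde F_t-\nabla Q(x_t)\|_p$. Insert this in the smoothness inequality, take expectations and sum over $t$. ∎

## 5. Cost and scope

### 5.1. Rampart in polynomial time

Only the selector is expensive. Replacing it by a convex program gives the following result, proved in Appendix A.

**Proposition 5.** *For all $n>2f$ there is a polynomial-time selector with which Rampart has factor $O\big(\sqrt{1+\rho^2}\,d^{\gamma_p}\big)$ in every $\ell_p$ at once, where*
$$\gamma_p=0\ \text{ for }p\in[1,2]\cup\{\infty\},\qquad\gamma_p=\min\Big\{\frac1{2p},\frac{p-2}{p^2}\Big\}\le\frac18\ \text{ otherwise.}$$

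For $n\ge3f$, this is a constant factor in $\ell_1$, $\ell_2$ and $\ell_\infty$ together. By Section 3, neither weighted averages nor unanimous rules can guarantee that, whatever their running time.

### 5.2. Beyond the $\ell_p$ norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The constant factor of Proposition 4 does not extend to this family. Appendix B determines the loss up to a factor $O(\sqrt{\log\log d})$.

**Proposition 6.** *(a) For all $n>2f$, some rule has factor at most $125\sqrt{1+\log_2d}$ in every symmetric norm.*

*(b) Let $f=5^a\ge4k+1$, $n=5f$ and $d\ge2(k+1)^{2k}$. Every rule has factor at least $\sqrt k/7$ in some symmetric norm. With enough workers, this is $\Omega(\sqrt{\log d/\log\log d})$.*

## 6. Concluding remarks

The closest earlier work is that of Steinhardt et al. (2018). Our default selector is their estimator, run once per norm, and they also used Nesterov's relaxation for a fixed $p\le2$. Lugosi & Mendelson (2019) and Depersin & Lecué (2022) likewise build a mean estimator for each given norm, and (4) is standard in that line of work. What we add is a single output that serves all $p$ without knowledge of the dispersions. We do not improve the constant for any one norm, a question studied in the Euclidean case by Bareilles et al. (2026). Nor do we claim that the benchmark $e_p$ is always minimax, since it need not be under heavy tails (Aden-Ali et al., 2026).

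Several ingredients have ancestors. Thinning a sequence of scales until a telescoping sum decays geometrically comes from real interpolation theory (Brudnyi & Krugljak, 1991). Clipped corrections appear in centered clipping (Karimireddy et al., 2021), and grouping workers appears in Chen et al. (2017). The goal of being good in all norms comes from scheduling (Azar et al., 2004). A conflict between coordinate-wise validity and Euclidean accuracy, of the kind in Proposition 2, was shown for another benchmark by Cambus et al. (2025). Corollary 2(b) is the usual analysis of normalized steepest descent. Malinovsky et al. (2026) study such methods with Byzantine workers in matrix norms, which motivates our Schatten version.

Three gaps remain. We do not obtain a constant factor in polynomial time for $2<p<\infty$. The first bound of Corollary 1 uses a known noise level, although Proposition 4 does not. Finally, the two bounds of Proposition 6 do not quite meet.

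## A. Proof of Proposition 5

### A.1. Relaxing quorums

We put weights on pairs of workers, in the spirit of moment relaxations (Kothari et al., 2018). Let $h=n-f$. Let $\mathcal W$ be the polytope of symmetric nonnegative $n\times n$ matrices $W$ of total sum $1$ such that $W_{ij}\le w_i/h$, where $w_i=\sum_jW_{ij}$. Summing over $i$ shows that $w_j\le1/h$. Set
$$S(W)=\tfrac12\sum_{i,j}W_{ij}(V_i-V_j)(V_i-V_j)^\top.$$
For a quorum $H$, the uniform matrix on $H\times H$ belongs to $\mathcal W$ and has $S(W)=\Sigma_H$.

Any two probability vectors $w,w'$ with entries at most $1/h$ satisfy
$$\sum_i\min(w_i,w_i')=2-\sum_i\max(w_i,w'_i)\ge1-\frac fh=\frac1{1+\rho^2}.\tag{5}$$
This applies to the rows of the Markov matrix $P_{ij}=W_{ij}/w_i$, defined on the support of $w$. So $P$ multiplies the oscillation of any function by at most $f/h$, and every eigenvalue with a nonconstant eigenvector is at most $f/h$. Since $P$ is self-adjoint in $L^2(w)$,
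$$\tfrac12\sum_{i,j}W_{ij}(y_i-y_j)^2=\langle y,(I-P)y\rangle_w\ge(1-f/h)\operatorname{Var}_w(y).$$
Taking $y_i=\langle u,V_i\rangle$ gives
$$\Sigma_w\preceq(1+\rho^2)\,S(W).\tag{6}$$

### A.2. Relaxing the dispersion

We define a convex function $\Gamma_p$ such that, for $S\succeq0$,
$$\sigma_p^2(S)\le\Gamma_p(S)\le C_p\,\sigma_p^2(S).\tag{7}$$

For $p\le2$, let $C_p=\pi/2$ and
$$\Gamma_p(S)=\max\{\langle M,S\rangle:M\succeq0,\ \|\operatorname{diag}M\|_{q/2}\le1\}.$$
Taking $M=uu^\top$ gives the left inequality. Nesterov (1998) proved that $\langle X,B\rangle\le\frac\pi2\max_{\epsilon\in\{\pm1\}^d}\epsilon^\top B\epsilon$ whenever $X,B\succeq0$ and $X$ has unit diagonal. Write $M=DXD$ with $D$ diagonal and $X$ of this form. Apply his bound to $B=DSD$. Since $\|D\epsilon\|_q\le1$, the right inequality follows.

For $p>2$, let $C_p=d^{1/p}$ and let $\Gamma_p(S)$ be the entrywise $\ell_p$ norm of $S$. Hölder's inequality gives the left inequality. By Cauchy–Schwarz, $u^\top Su'\le\sigma_p^2(S)$ when $\|u\|_q,\|u'\|_q\le1$. So each column of $S$ has $\ell_p$ norm at most $\sigma_p^2(S)$, which gives the right inequality.

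### A.3. The selector

If $h$ inputs coincide, use their common value as every center, with radius zero. It is within $R_p(H)$ of $\mu_H$ for every quorum $H$.

Otherwise, let $\delta$ be the least Euclidean distance between distinct inputs. Each row $i$ of $P$ puts mass at least $1/h$ on inputs different from $V_i$. Hence, on $\mathcal W$,
$$\Gamma_p(S(W))\ge\operatorname{tr}S(W)/d\ge\delta^2/(2hd).$$
For rational inputs, the ellipsoid method therefore minimizes $\Gamma_p(S(W))$ within a factor $2$ in polynomial time. For each $\theta=1/p\in\Theta$, compute such a $W$ and return
$$c_\theta=\mu_w,\qquad r_\theta=\rho\sqrt{(1+\rho^2)\,\Gamma_p(S(W))}.$$

Let $w,w'$ be the weights of two balls, and let $\nu$ be $\min(w,w')$ normalized to sum $1$. By (5), (1), (6) and (7), $\mu_\nu$ lies in both balls. So this is a selector. The same argument with $w'$ uniform on a quorum $H$ gives $\|c_\theta-\mu_H\|_p\le r_\theta+\rho\,\sigma_p(H)$.

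Near-minimality and (7) give $r_\theta\le\rho\sqrt{2(1+\rho^2)C_p}\,\sigma_p(H)$. By Proposition 4(a), the factor is $O(\sqrt{(1+\rho^2)C_p})$ on the grid. It extends to all $p$ as in Proposition 4(b).

Finally, the exponent $(p-2)/p^2$ for $p>2$ follows from $\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p}$, together with $\sigma_2\le d^{1/2-1/p}\sigma_p$ and $\sigma_\infty\le\sigma_p$. ∎

## B. Proof of Proposition 6

Let $\|v\|_{(s)}$ be the sum of the $s$ largest entries of $|v|$. Fan's dominance theorem (Bhatia, 1997) states that if $\|v\|_{(s)}\le\|y\|_{(s)}$ for all $s$, then $N(v)\le N(y)$ for every symmetric norm $N$.

### B.1. Upper bound

For $s=1,\dots,d$, run the default selector in the norm $\|\cdot\|_{(s)}$, obtaining $c_s$ and $r_s$. As before, we may assume that the radii are positive. The sequence $r_s$ is nondecreasing, and $t_s=r_s/s$ is nonincreasing.

Let $U_s=r_sB_1+t_sB_\infty$, where $B_p$ is the unit $\ell_p$ ball. Clipping at $t_s$ shows that $\|v\|_{(s)}\le r_s$ implies $v\in U_s$. Conversely, $v\in U_s$ implies $\|v\|_{(s)}\le2r_s$. Since the selected balls intersect pairwise, $c_s-c_{s'}\in U_s+U_{s'}$.

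For $s\ne s'$, draw an arc $s\to s'$ when $r_s\le2r_{s'}$ and $t_s\le2t_{s'}$. Every finite directed graph has an independent set from which each vertex is reachable in at most two arcs (Chvátal & Lovász, 1974). Let $s_0<\dots<s_L$ be such a set. Independence and monotonicity give $r_{s_i}>2r_{s_{i-1}}$ and $t_{s_i}<t_{s_{i-1}}/2$. Output
$$F=c_{s_0}+\sum_{i=1}^L\operatorname{clip}_{2t_{s_{i-1}}}(c_{s_i}-c_{s_{i-1}}).$$

The $i$-th difference lies in $2r_{s_i}B_1+2t_{s_{i-1}}B_\infty$, so clipping removes a vector of $\ell_1$ norm at most $2r_{s_i}$. Telescoping as in Proposition 4 and summing two geometric series gives $F-c_{s_l}\in4U_{s_l}$ for every $l$.

Each $s$ has some $l$ with $U_{s_l}\subseteq4U_s$. Thus $F-c_s\in5U_{s_l}+U_s\subseteq21U_s$, and for every quorum $H$,
$$\|F-\mu_H\|_{(s)}\le44R_{(s)}(H)\le44\rho\,\sigma_{(s)}(H).$$

For $0\le l\le\log_2d$, choose a Euclidean unit vector $g_l$ such that $y_l=\Sigma_H^{1/2}g_l$ attains $\sigma_{(2^l)}(H)$. Let $y=(\sum_ly_l^2)^{1/2}$, coordinate-wise. For $2^l\le s<2^{l+1}$,
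$$\|F-\mu_H\|_{(s)}\le2\|F-\mu_H\|_{(2^l)}\le88\rho\,\|y\|_{(s)}.$$
Fan's theorem gives $N(F-\mu_H)\le88\rho\,N(y)$. Khintchine's inequality (Szarek, 1976) gives $y\le\sqrt2\,\mathbb E|\sum_l\epsilon_ly_l|$. Hence
$$N(y)\le\sqrt2\,\sigma_N(H)\,\mathbb E\Big\|\sum_l\epsilon_lg_l\Big\|_2\le\sqrt{2(1+\log_2d)}\ \sigma_N(H).$$
Since $88\sqrt2<125$, part (a) follows.

### B.2. Lower bound

Keep the indicators $\xi_1,\dots,\xi_k$ and the quorums $H_0,\dots,H_k$ from the proof of Proposition 2. Let $b=k+1$. Let $v_1,\dots,v_k$ have disjoint supports, with $v_j$ having $b^{2j}$ entries equal to $b^{-j}$. These vectors are orthonormal and fit in dimension $2b^{2k}\le d$. Worker $(\omega,s)$ sends $\sum_j\xi_j(\omega)v_j$.

Suppose a rule has factor at most $K$ in $\ell_2$ and in each norm $\|\cdot\|_{(b^{2j})}$. Since $\|v_i\|_{(b^{2j})}=b^{j-|i-j|}$, every input in $H_j$ has $\|\cdot\|_{(b^{2j})}$ at most $2b^j/k$. The same bound holds for $\sigma_{(b^{2j})}(H_j)$. As $\mu_{H_j}$ is orthogonal to $v_j$,
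$$|\langle F,v_j\rangle|\le b^{-j}\|F-\mu_{H_j}\|_{(b^{2j})}\le2K\rho/k.$$
On the other hand, $\langle\mu_{H_0},v_j\rangle=1/5$ for all $j$, and $\sigma_2(H_0)=2/5$. Therefore
$$\tfrac25K\rho\ \ge\ \|F-\mu_{H_0}\|_2\ \ge\ \sqrt k\,\big(\tfrac15-2K\rho/k\big).$$
This forces $K\rho\ge\sqrt k/12$. With $\rho=1/\sqrt3$, we get $K\ge\sqrt k/7$. ∎
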